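# When entry enlarges the stability region of heterogeneous oligopoly games with power costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one sequence of heterogeneous Cournot games with two to five firms, isoelastic demand and identical quadratic costs, Li found that each new firm enlarges the region of local stability. We prove this for any number of firms, any mix of his decision mechanisms, and firm-specific costs $c_iq_i^{\alpha_i}$ with $\alpha_i\ge 2$. We assume that no incumbent supplies more than half of the market and that the entrants do not use the gradient mechanism. If several incumbents use that mechanism, we assume either that they have a common speed and exponent, or that each has a share of at most $6/13\approx0.4615$. The exponent $2$ cannot be lowered, the share $1/2$ cannot be raised, and $6/13$ cannot be raised to $13/28\approx 0.4643$. With identical quadratic costs and a common speed, a gradient entrant enlarges the region of every $n$-firm game if and only if $n\le4$.

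## 1 General Assumptions

Following Li [6], we study firms that sell a homogeneous product at the price $1/Q$, where $Q=\sum_i q_i$. There are $n\ge2$ firms, and firm $i$ has the cost $C_i(q_i)=c_iq_i^{\alpha_i}$ with $c_i>0$ and $\alpha_i>1$. Its marginal profit is
$$\phi_i=\frac1Q-\frac{q_i}{Q^2}-C_i'(q_i).$$
Profit is strictly concave in $q_i$, so there is a unique best response $R_i(Q_{-i})>0$ to the rivals' total output $Q_{-i}>0$. Each firm uses one of the mechanisms of [6].

- A *gradient* firm sets $q_i(t+1)=q_i(t)+k_iq_i(t)\phi_i(t)$, where $k_i>0$ is its speed.
- An *adaptive* firm sets $q_i(t+1)=(1-l_i)q_i(t)+l_iR_i(Q_{-i}(t))$, where $0<l_i\le1$. If $l_i=1$, it is a *best response* firm.
- A firm using the *local monopolistic approximation* (LMA) [13] chooses the solution $q_i(t+1)$ of
$$\frac1{Q(t)}-\frac{2q_i(t+1)-q_i(t)}{Q(t)^2}=C_i'(q_i(t+1)).$$
- A *rational* firm sets $q_i(t+1)=R_i(Q_{-i}(t+1))$.

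Every game below contains at least one gradient firm.

We describe the equilibrium by the share functions familiar from contest theory [3, 10]. For $Y>0$, let $s_i(Y)\in(0,1)$ solve
$$1-s_i=\alpha_ic_is_i^{\alpha_i-1}Y^{\alpha_i}. \tag{1}$$
This function decreases strictly from $1$ to $0$, and $\phi_i=0$ is equivalent to $q_i=Qs_i(Q)$.

If the non-rational firms produce $P>0$ in total, then $Q$ is the unique solution of $P/Q+\sum_{i\text{ rational}}s_i(Q)=1$. Hence the game is a smooth map in the outputs of the non-rational firms. It has exactly one positive equilibrium, given by $\sum_is_i(Q)=1$. By (1), any total output and any positive shares with sum $1$ are the equilibrium values for suitable $c_i$.

As in [6], the equilibrium is *locally stable* if all eigenvalues of the Jacobian matrix lie in the open unit disk. With the other parameters fixed, the *stability region* is the set of speeds for which this holds.

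Theocharis [11] showed that additional firms destabilize the linear Cournot model. Fisher [4] and Puu [9] showed that increasing marginal costs and capacity limits can counteract this. Cavalli and Naimzada [2] studied how stability depends on the size and composition of oligopolies whose firms use best response techniques. The observation that heterogeneous entrants can enlarge the stability region is due to Tramontana et al. [12]. Li [6] obtained it for identical quadratic costs, starting from a gradient firm and a best response firm and adding an adaptive, an LMA and a rational firm in this order. The later papers [7, 8] allow unequal quadratic costs in duopolies.

Our main result, Proposition 3, compares the regions before and after entry without fixing the size of the market, its composition, or the cost coefficients.

## 2 Game of $n$ Firms

We first put the stability condition in a form suited to comparing markets. Define
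$$e_i=\alpha_i-1,\qquad m_i=1-2s_i,\qquad h_i=s_i+e_i(1-s_i),\qquad \rho_i=1+\frac{m_i}{h_i}=\frac{\alpha_i(1-s_i)}{h_i}.$$
Let $x_i$ be the deviation of $q_i$ from the equilibrium, and let $X=\sum_ix_i$. At the equilibrium $C_i''=e_i(1-s_i)/(s_iQ^2)$, so
$$d\phi_i=-\frac{h_ix_i+s_im_iX}{s_iQ^2}.$$
Consequently, every mechanism has a linearization of the form
$$U_i\,\bigl(x_i(t+1)-x_i(t)\bigr)=-h_ix_i(t)-s_im_iX(t), \tag{2}$$
with $U_i$ given in Table 1.

**Table 1.** Coefficients of the linearized mechanisms

| | gradient | adaptive | LMA | rational |
|---|---|---|---|---|
| $U_i$ | $Q/k_i$ | $(h_i+s_im_i)/l_i$ | $h_i+s_i$ | $0$ |

The equations of the rational firms determine their deviations from those of the other firms, because $1+\sum_{i\text{ rational}}s_i(\rho_i-1)>0$. Therefore $\lambda$ is an eigenvalue if and only if the system
$$d_i(\lambda)x_i+s_im_iX=0\quad(i=1,\dots,n),\qquad d_i(\lambda)=h_i+U_i(\lambda-1), \tag{3}$$
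has a nonzero solution.

Let $I$ be a set of firms with $s_i\le1/2$ whose gradient members satisfy $k_ih_i<2Q$. Then $2U_i>h_i$ for every non-rational member. For $i\in I$, put
$$y_i=\frac1{2U_i-h_i},\qquad z_i=m_iy_i,\qquad \delta_i=s_i(1-z_i).$$
We call $\delta_i$ the *margin* of firm $i$.

Suppose that $|\lambda|\ge1$. For a non-rational member of $I$, the number $d_i(\lambda)$ lies outside the open disk with diameter $[h_i-2U_i,h_i]$, and this disk contains $0$. Thus $1/d_i(\lambda)$ lies in the closed disk with diameter $[-y_i,1/h_i]$. For a rational member the same holds, with the disk reduced to a point. The weights $s_im_i$ are nonnegative, so
$$F_I(\lambda):=\sum_{i\in I}\frac{s_im_i}{d_i(\lambda)}\ \text{ lies in the closed disk with diameter }\ \Bigl[\sum_{i\in I}(\delta_i-s_i),\ \sum_{i\in I}\frac{s_im_i}{h_i}\Bigr]. \tag{4}$$

This gives a version of the standard stability test for oligopolies whose Jacobian matrix is diagonal plus rank one (see [1, Chapter 2]). We use it only as a tool and include the short proof.

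**Proposition 1.** *Suppose that all equilibrium shares are at most $1/2$. The equilibrium is locally stable if and only if $k_ih_i<2Q$ for every gradient firm and*
$$\Delta:=\sum_{i=1}^n\delta_i>0.$$

*Proof.* Write $F$ for $F_I$ when $I$ is the set of all firms. Suppose that the conditions hold and $|\lambda|\ge1$. Then (3) gives $(1+F)X=0$, while (4) gives $\operatorname{Re}(1+F)\ge\Delta>0$. Hence $X=0$, and so $x=0$.

Conversely, suppose that the conditions fail. For a gradient firm, $d_i$ vanishes at $\lambda_i=1-k_ih_i/Q$. If some gradient firm has $\lambda_i\le-1$ and $m_i=0$, then its equation in (3) is trivial at $\lambda_i$, so $\lambda_i$ is an eigenvalue.

Otherwise, let $\lambda_0$ be the smallest of $-1$ and the numbers $\lambda_i$. The function $1+F$ is continuous on $(-\infty,\lambda_0)$ and has a limit of at least $1$ at $-\infty$. As $\lambda\uparrow\lambda_0$, it tends to $-\infty$ if some $\lambda_i\le-1$, and to $\Delta\le0$ if not. Thus it has a zero $\lambda\le-1$, at which $x_i=-s_im_i/d_i(\lambda)$ solves (3) with $X=1$. ∎

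## 3 Game with Entrants

In this section, the incumbents have $\alpha_i\ge2$ and equilibrium shares at most $1/2$. We write $Q$ for the equilibrium output before entry.

Entry raises the equilibrium output, and the coefficients of an incumbent depend on the entrants only through that output. We therefore regard $s_i,m_i,h_i,\rho_i,U_i,y_i,z_i$ and $\delta_i$ as functions of a variable total output $Y\ge Q$. They are given by (1) and the formulas of Section 2, with $U_i=Y/k_i$ for a gradient firm. A dot denotes $d/d\ln Y$, and we omit the index $i$ for the moment.

For $Y\ge Q$ we have $0\le m<1$, $1\le h\le e$ and $1\le\rho\le1+m$. Differentiating (1) yields
$$\dot s=-\rho s,\qquad \frac{d(sm)}{d\ln Y}=\rho s(1-2m),\qquad \dot h=(e-1)\rho s=(h-1)\Bigl(1-\frac{em}{h}\Bigr). \tag{5}$$
In particular,
$$0\le\dot h\le2s(h-1)<h. \tag{6}$$

First, consider a non-gradient firm. The identities
$$h+m=\alpha(1-s),\qquad h+sm=(1-s)(e+2s) \tag{7}$$
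show that $\delta=sV/W$, with $V$ and $W$ as in Table 2.

**Table 2.** Margins $\delta=sV/W$ of the non-gradient firms

| | adaptive | LMA | rational |
|---|---|---|---|
| $V$ | $(1-s)(2e-l\alpha+4s)$ | $h-1+4s$ | $\alpha(1-s)$ |
| $W$ | $(2-l)h+2sm$ | $h+2s$ | $h$ |

We have $2e-l\alpha\ge\alpha-2\ge0$, and both $1-s$ and $h-1$ are nonnegative and nondecreasing in $Y$. Hence $V>0$ and $\dot V\ge-\rho V$ in each column.

We also have $\dot W\le2sW$. For LMA and rational firms this follows from (6). For an adaptive firm, $\rho\le 1+m$ gives $\rho(1-2m)\le1$, so (5) and (6) imply
$$\dot W\le2s\bigl[(2-l)(h-1)+1\bigr]\le2s(2-l)h\le2sW.$$
Since $\rho\le2(1-s)$, we obtain $\dot\delta/\delta\ge-2\rho-2s>-4$.

Next, consider a gradient firm with $kh<2Y$. From $1/y=2Y/k-h$ and (5),
$$\dot y=-y-y^2(h-\dot h)=-y-y^2\Bigl(1+\frac{em(h-1)}h\Bigr).$$
Differentiating $\delta=s-smy$ and using $\rho=1+m/h$, we find
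$$\begin{aligned}
\frac{\dot\delta}{s}&=-\rho-\rho y+2\rho z+z+zy+\frac{e(h-1)}{h}z^2\\
&=(1+m)(2z-1)+y(z-1)+\frac{h-1}{h}\bigl[ez^2+z-m(2z-1)\bigr].
\end{aligned} \tag{8}$$
The bracket is at least $m(z-1)^2\ge0$. The first two terms of the last line add up to $1+m+(2+2m+y)(z-1)$. We have proved the following estimates.

**Proposition 2.** *Suppose that $\alpha_i\ge2$ and $s_i(Y)\le1/2$. If firm $i$ is not a gradient firm, then $\delta_i>0$ and $\dot\delta_i>-4\delta_i$. If it is a gradient firm with $k_ih_i<2Y$, then*
$$\dot\delta_i\ge s_i(1+m_i)-\mu_i\delta_i,\qquad\text{where }\ \mu_i=2+2m_i+y_i. \tag{9}$$

We can now compare the games before and after entry.

**Proposition 3 (main result).** *Consider a game in which every firm has $\alpha_i\ge2$ and an equilibrium share of at most $1/2$. Assume one of the following.*

*(a) The gradient firms have the same exponent and a common speed $k\in(0,\infty)$. This is automatic if there is only one gradient firm.*

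*(b) The speeds $k_i\in(0,\infty)$ vary independently, and every gradient firm has an equilibrium share of at most $6/13$.*

*Let one or more adaptive, best response, LMA or rational firms enter, with arbitrary $c_j>0$ and $\alpha_j\ge2$. Then the stability region after entry strictly contains the stability region before entry.*

The shares of the entrants are unrestricted, so an entrant may take more than half of the market.

*Proof.* Let $\mathcal K$ be the set of admissible speeds, which is an open ray in case (a) and an open orthant in case (b). Let $\mathcal S\subset\mathcal K$ be the region before entry. By Propositions 1 and 2, it is open and bounded, and it contains all sufficiently small speeds. As $\mathcal K$ is connected and unbounded, the closure $\overline{\mathcal S}$ in $\mathcal K$ is strictly larger than $\mathcal S$. It therefore suffices to prove stability after entry for all speeds in $\overline{\mathcal S}$.

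Fix such speeds, and let $I$ be the set of incumbents. Each gradient firm satisfies $k_ih_i(Q)\le2Q$, and $h_i/Y$ decreases strictly by (6). Hence $k_ih_i(Y)<2Y$ for $Y>Q$, and
$$\Delta(Y)=\sum_{i\in I}\delta_i(Y)$$
is smooth on $(Q,\infty)$.

*Step 1: if $Y>Q$ and $\Delta(Y)=0$, then $\dot\Delta(Y)>0$.* It is enough to find $\mu\ge4$ such that
$$\dot\delta_i+\mu\delta_i>0 \tag{10}$$
for all gradient firms. Indeed, Proposition 2 then gives (10) for the other incumbents, and we can sum over $I$.

In case (a), some gradient firm has $z_i\ge1$, because the margins of the non-gradient firms are positive. Among the gradient firms with $z_i\ge1$, let $j$ have the largest share, and put
$$\mu=\mu_j\ge2+2\sqrt{2m_jy_j}>4.$$
The speed and the exponent are common, so $m_i$, $y_i$, $z_i$ and $\mu_i$ are nonincreasing functions of the share. If $s_i\le s_j$, then $\delta_i\le0$ and $\mu_i\ge\mu$. If $s_i>s_j$, then $\delta_i>0$ and $\mu_i\le\mu$. In both situations $(\mu-\mu_i)\delta_i\ge0$, so (9) implies (10).

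In case (b), take $\mu=7.7$. For a gradient firm, write $\tau=z-1$, so that $\delta=-s\tau$ and $y=(1+\tau)/m$. By (9),
$$\frac{\dot\delta+\mu\delta}{s}\ge1+m+\Bigl(2+2m+\frac1m-\mu\Bigr)\tau+\frac{\tau^2}{m}.$$
Here $1/13\le m<1$, so $v=\sqrt{1+1/m}$ lies in $[\sqrt2,\sqrt{14}]$. The quadratic in $\tau$ has a negative discriminant exactly when
$$f_-(v)<\mu<f_+(v),\qquad f_\pm(v)=(v\pm1)^2+\frac2{v^2-1}.$$
Both functions are convex for $v>1$. The left inequality thus follows from
$$f_-(\sqrt2)=5-2\sqrt2<7.7,\qquad f_-(\sqrt{14})=15+\tfrac2{13}-2\sqrt{14}<7.68.$$
For the right inequality, the tangent at $v=3/2$ gives $f_+(v)\ge7.85+1.16\,(v-1.5)>7.73$, because $v>1.4$. This proves (10).

*Step 2: $\Delta(Y)>0$ for all $Y>Q$.* For speeds in $\mathcal S$ we have $\Delta(Q)>0$, and Step 1 excludes a first zero. For speeds in $\overline{\mathcal S}$, continuity in the speeds gives $\Delta\ge0$ on $(Q,\infty)$. A zero would be an interior minimum, which Step 1 again excludes.

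*Step 3: the enlarged game is locally stable.* Its equilibrium output $Q'$ exceeds $Q$, since the incumbents' total share $\Sigma=\sum_{i\in I}s_i(Q')$ is less than $1$. From now on, all coefficients are evaluated at $Q'$. Let $x$ solve (3) for the enlarged game, with $|\lambda|\ge1$.

The left endpoint in (4) is $\Delta(Q')-\Sigma>-\Sigma$. The right endpoint is less than $\Sigma$, because $m_i<1\le h_i$. Hence the incumbents' total deviation $x_I=\sum_{i\in I}x_i$ satisfies
$$x_I=-F_I(\lambda)X,\qquad |F_I(\lambda)|<\Sigma. \tag{11}$$

For an entrant $j$, put $H_j=h_j+s_jm_j$. The identities (7) hold for every share, so $H_j=(1-s_j)(e_j+2s_j)>0$. Equation (3) becomes
$$\bigl(H_j+U_j(\lambda-1)\bigr)x_j=-s_jm_j(X-x_j).$$
By Table 1, either $U_j=0$ or $U_j\ge H_j$. In both cases $|H_j+U_j(\lambda-1)|\ge H_j$. Therefore
$$\frac{|x_j|}{s_j}\le\frac{|m_j|}{e_j+2s_j}\cdot\frac{|X-x_j|}{1-s_j},\qquad\text{where }\ \frac{|m_j|}{e_j+2s_j}<1. \tag{12}$$

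Let $M$ be the largest of $|x_I|/\Sigma$ and the ratios $|x_j|/s_j$ of the entrants. Then $|X|\le M$ and $|X-x_j|\le(1-s_j)M$. If $M>0$, then (11) and (12) make each of these ratios smaller than $M$, a contradiction. Thus $X=0$ and all entrants have $x_j=0$. Since $d_i(\lambda)\ne0$ for the incumbents, (3) gives $x=0$. So $\lambda$ is not an eigenvalue. ∎

## 4 Games in Which Entry Is Destabilizing

We now examine the three constants in Proposition 3. The first example shows that the effect found by Theocharis [11] appears at every exponent below $2$.

**Proposition 4.** *Let $1<\alpha<2$, and let all firms have the cost $cq^\alpha$. For some $n\ge2$, adding a best response firm to the game of one gradient firm and $n-1$ best response firms strictly shrinks the stability region.*

*Proof.* All shares equal $1/n$. By Proposition 1, the region is a possibly empty interval $(0,K_n)$, and $K_2>0$. As $n\to\infty$, a best response firm has
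$$z=\frac{m}{h+2sm}\to\frac1{\alpha-1}>1.$$
Hence $\Delta\le1-\frac{n-1}{n}z<0$ for large $n$ whenever $kh<2Q$, and the region is empty. So $K_{n+1}<K_n$ for some $n$. ∎

The bound $1/2$ on the shares is also exact.

**Proposition 5.** *For every $\bar s\in(1/2,1)$, there is a locally stable game with quadratic costs in which the only gradient firm has the share $\bar s$, and which becomes unstable when one best response firm with a quadratic cost enters.*

*Proof.* Let firm 1 be the gradient firm, and fix $c_1$. With quadratic costs, all $h_i$ equal $1$. By (1), when firm 1 has the share $s$,
$$\kappa(s):=\frac{k(1-s)}{Q}=k\sqrt{2c_1s(1-s)}.$$
Fix $s'\in(1/2,\bar s)$, and choose $k$ so that $\kappa(\bar s)<1<\kappa(s')$. Let $r$ identical best response firms divide the share $1-\bar s$.

Let $r\to\infty$. By (2), the eigenvalues belonging to differences among these $r$ firms tend to $0$. In the variables $x_1$ and $X-x_1$, the remaining block tends to
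$$J=\begin{bmatrix}1-\kappa(1+2\bar s)&\kappa\bar s(2\bar s-1)/(1-\bar s)\\-(1-\bar s)&-(1-\bar s)\end{bmatrix},\qquad\kappa=\kappa(\bar s).$$
This matrix satisfies the Jury conditions [5], since
$$1-\operatorname{tr}J+\det J=2\kappa(1+\bar s)>0,\qquad1+\operatorname{tr}J+\det J=2\bar s(1-\kappa)>0,$$
and $\det J=\kappa-1+\bar s<1$. Hence the game is locally stable for a large $r$, which we now fix.

Define $Q'$ by $s_1(Q')=s'$. Choose the entrant's cost so that its share at $Q'$ is the share left by the incumbents. Let $I$ consist of all firms of the enlarged game other than firm 1. They have shares below $1/2$ and positive margins, so (4) shows that $1+F_I(\lambda)>s'$ for real $\lambda\le-1$. Consider
$$\psi(\lambda)=d_1(\lambda)+\frac{s'(1-2s')}{1+F_I(\lambda)}.$$
This function is continuous on $(-\infty,-1]$ and tends to $-\infty$ as $\lambda\to-\infty$. Moreover,
$$\psi(-1)>2(1-s')-\frac{2Q'}k=2(1-s')\Bigl(1-\frac1{\kappa(s')}\Bigr)>0.$$
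So $\psi$ has a zero $\lambda<-1$. There, $x_1=1+F_I$ and $x_i=-s_im_i/d_i$ for $i\in I$ solve (3) with $X=1$. ∎

For independent speeds, the bound $6/13$ is within $0.003$ of the best possible one.

**Proposition 6.** *There is a locally stable game with quadratic costs and two gradient firms of different speeds in which the largest share is $13/28$, and which becomes unstable when one best response firm with a quadratic cost enters.*

*Proof.* Take $Q=1$. Give the gradient firms the shares and speeds
$$s_1=\frac{13}{28},\qquad s_2=\frac{13}{112},\qquad k_1=\frac{42}{23},\qquad k_2=\frac{224}{155},$$
and let $r$ identical best response firms divide the remaining share. Then $y_1=21/2$, $z_1=3/4$, $y_2=112/43$ and $z_2=2$. The function $\Delta_0=\delta_1+\delta_2$ does not depend on $r$. We have $\Delta_0(1)=0$, and (8) with $h=1$ gives
$$\dot\Delta_0(1)=\frac{13}{112}\Bigl(\frac{112}{43}-\frac{171}{56}\Bigr)<0.$$
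Choose $Q'>1$ so close to $1$ that $2\ln Q'<1/2$ and
$$\Delta_0(Q')+16(\ln Q')^2<0.$$
Now lower $k_2$ slightly, so that this inequality persists and $\Delta_0(1)>0$. By Propositions 1 and 2, the game is locally stable for every $r$.

Add a best response firm whose cost makes $Q'$ the new equilibrium output. Its share is at most $2\ln Q'$, because $\dot s_i\ge-2s_i$ for each incumbent. By Table 2, a best response firm with a quadratic cost and a share $s\le1/2$ has a margin of at most $4s^2$. The sum of all margins after entry is therefore at most
$$\Delta_0(Q')+16(\ln Q')^2+\frac4r,$$
which is negative for large $r$. The proof of Proposition 1 then gives an eigenvalue below $-1$. ∎

## 5 Game of Firms with Identical Quadratic Costs

We return to the costs $cq_i^2$ of [6]. Suppose that $g\ge1$ of the $n$ firms are gradient firms with a common speed $k$. Then
$$s_i=\frac1n,\qquad Q=\sqrt{\frac{n-1}{2c}},\qquad s_im_i=\beta:=\frac{n-2}{n^2}.$$
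For adaptive, LMA and rational firms, $y_i$ equals $l_i/(2-l_i+2\beta)$, $n/(n+2)$ and $-1$, respectively. All these values lie in $[-1,1/(1+2\beta)]$.

By Proposition 1, the stability region is $0<k<K$. Here $K\sqrt c=\sqrt2$ for $n=2$, and for $n\ge3$,
$$K\sqrt c=\sqrt{2(n-1)}\,\frac{N}{N+g},\qquad N=\frac1\beta-\sum_{i\text{ non-gradient}}y_i. \tag{13}$$
Since $N\ge1/\beta-n+g$ and $1/\beta>n$, we have $0<g/N\le n\beta$. Together with Proposition 3(a), this gives the following.

**Corollary 1.** *With identical quadratic costs and a common speed, every entry of a non-gradient firm strictly increases $K$, whatever the size of the market and the order of entry. Moreover,*
$$\frac n{\sqrt{2(n-1)}}\le K\sqrt c\le\sqrt{2(n-1)}.$$

Formula (13) reproduces the bounds of [6] for three and four firms. For the five-firm game of [6], it gives
$$K\sqrt c=\sqrt2\,\frac{284816-143425\,l}{160636-79850\,l}.$$
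The bound $10172\sqrt2/5737$ stated there is the limit of this expression as $l\to0$, and is too large for $l>0$. The discrepancy comes from the third row of the five-firm Jacobian matrix in [6], which omits a term $-75\,l/784$ in each entry. Corollary 1 shows that the conclusion drawn there about four and five firms is nevertheless correct.

It remains to consider an entrant that itself uses the gradient mechanism.

**Proposition 7.** *Let all firms have the cost $cq^2$, and let all gradient firms, including the entrant, have the same speed. The entry of a gradient firm strictly enlarges the stability region of every $n$-firm game if and only if $n\le4$. For each $n\ge5$, it strictly shrinks the region of the game of one gradient firm and $n-1$ best response firms.*

*Proof.* Primes refer to the game after entry. For $n=2$, Corollary 1 gives $K'\sqrt c\ge3/2>\sqrt2$.

For $n=3$, we have $N\le12-g$ and $N'\ge8-\frac45(3-g)$. For $g=1,2,3$, formula (13) bounds $K\sqrt c$ from above by
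$$\frac{11}6,\qquad\frac53,\qquad\frac32,$$
and it bounds $K'\sqrt c$ from below by the respectively larger numbers
$$\frac{16\sqrt6}{21},\qquad\frac{12\sqrt6}{17},\qquad\frac{2\sqrt6}3.$$

For $n=4$, entry increases $1/\beta$ by $1/3$. It increases $y_i$ by $1/21$ for an LMA firm, by less than $1/100$ for an adaptive firm, and not at all for a rational firm. There are at most three such firms, so $N'>N$. Also $N+g\ge8-\frac45(4-g)+g\ge33/5$. Thus
$$\frac{K'}K>\frac2{\sqrt3}\cdot\frac{N+g}{N+g+1}\ge\frac2{\sqrt3}\cdot\frac{33}{38}>1.$$

Finally, take one gradient firm and $n-1$ best response firms, and put $\nu=n+1$. By (13),
$$\frac{K'}{K}=\sqrt{\frac n{n-1}}\cdot\frac{1+1/N}{1+2/N'},\qquad\frac1N=\frac{n^3-8n+8}{n^2(5n-6)},\qquad\frac2{N'}=\frac{\nu^3-8\nu+8}{\nu^2(3\nu-4)}.$$
For $n=5$, we obtain $cK^2=8(475/568)^2>5.59$ and $cK'^2=10(63/85)^2<5.50$.

For $n\ge6$, we have $1/N<3/14$ and $2/N'>1/3$. These inequalities are equivalent to $n(n-9)^2+31n-112>0$ and $\nu^2-6\nu+6>0$, respectively. Therefore
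$$\frac{K'}K<\sqrt{\frac65}\cdot\frac{51}{56}<1.\qquad∎$$

## 6 Concluding Remarks

The enlargement found in [6] does not depend on the small number of firms, the equality of costs, or the order of entry. Under the hypotheses of Proposition 3, it occurs because entry raises total output, and the sum of the incumbents' margins cannot fall to zero as total output rises. Quadratic costs are the least convex power costs for which this holds. The five firms of [6] are also the largest size up to which, in that setting, the mechanism of the entrant is irrelevant.

All our results concern local stability. We have not determined the exact constant in Proposition 3(b), which lies between $6/13$ and $13/28$. Nor have we determined how far the bound $1/2$ can be relaxed when the largest incumbent is not a gradient firm.
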